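\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks=true,linkcolor=brown,citecolor=teal]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{Testing Quantum Hypotheses Privately with the\\ Clipped Quantum R\'enyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deciding which of two known states generated the data is the most basic task in quantum learning. The number of copies it takes under differential privacy has been known only in special cases. We introduce the clipped quantum R\'enyi divergence, a single-copy quantity defined by complex interpolation. We show that it gives the sample complexity of centrally private testing for every pair of states, every privacy level and every pair of error probabilities below $1/8$, up to rounding and a universal factor that tends to $2$ as the errors vanish. For a fixed error probability, we also determine the sample complexity under local differential privacy, at every privacy level and for fully interactive quantum protocols.
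\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork2006} limits the influence of any one record on the output of an analysis. It extends to records that are quantum registers \citep{aaronson2019,hirche2023}, where it is closely tied to gentle measurement and to shadow tomography. In the \emph{central} model a trusted curator holds all the registers and may measure them jointly. In the \emph{local} model each user keeps her register, and everything that she sends must be private.

The first statistical question in either model is simple hypothesis testing: given copies of a state that is either $\rho$ or $\sigma$, how many are needed to tell which? Its answer underlies every two-point lower bound for private learning. Without privacy and with equal error probabilities, the answer is given by the Hellinger distance for distributions and by the fidelity for states; see \citet{pensia2024} and \citet{cheng2025}, who also study unequal errors. For distributions under central DP, \citet{canonne2019} found the sample complexity of every instance at constant error, up to a constant factor. Their test clips the likelihood ratio, as does the robust test of \citet{huber1965}. For distributions under local DP, see \citet{duchi2013}, \citet{joseph2019} and \citet{pensia2023}.

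Much less is known for quantum states. In the local model, \citet{angrisani2022} bound the error exponent, \citet{cheng2024} and \citet{nuradha2025} bound the sample complexity, and \citet{simpson2026} treat composite hypotheses. The sample complexity bounds match when the privacy parameter $\varepsilon$ is bounded, and for special pairs of states, but in general they leave a gap that grows with $\varepsilon$. In the central model we know of no instance-wise characterization for noncommuting states, even at constant error. There are two obstacles. Noncommuting states have no likelihood ratio to clip. Also, when the two errors are very different, a good test must measure many copies jointly, so privacy cannot be obtained by adding noise to single-copy outcomes.

In this work we solve the problem in the central model. The sandwiched R\'enyi divergence \citep{muller2013,wilde2014} can be described by complex interpolation between two norms \citep{beigi2013,berta2018}. We impose a condition number constraint on one boundary of the interpolation strip, and call the result the \emph{clipped quantum R\'enyi divergence}. Every interpolating function gives a private test, and every private test gives interpolating functions. Our results are the following:
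\begin{itemize}[leftmargin=20pt,topsep=2pt,itemsep=0pt]
\item We define the clipped divergence (Section~\ref{sec:framework}), establish its basic properties and give simple formulas for it at order $1/2$ (Section~\ref{sec:properties}).
\item We show that it characterizes the sample complexity of centrally private testing, for equal and unequal errors (Section~\ref{sec:central}). Single-copy measurements suffice for equal errors, and can lose an unbounded factor otherwise. A semidefinite program of polynomial size locates the sample complexity up to a constant factor (Section~\ref{sec:computing}).
\item We close the gap in the local model for equal errors, and show that quantum messages and interaction save at most a constant factor there (Section~\ref{sec:local}).
\end{itemize}

\section{Framework}\label{sec:framework}

Throughout, $\rho$ and $\sigma$ are density matrices on $\CC^d$, $\varepsilon\in(0,\infty)$, and logarithms are natural. We write $\preceq$ for the semidefinite order, $\|\cdot\|_p$ for Schatten norms, and $\osc(A)=\lambda_{\max}(A)-\lambda_{\min}(A)$ for Hermitian $A$.

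\textbf{Distances between states.} The trace distance, the fidelity and the squared Bures distance are
\[
\Delta(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1,\qquad B^2(\rho,\sigma)=2-2F(\rho,\sigma).
\]
The fidelity is multiplicative under tensor products and does not decrease under measurements. By \citet{alberti1983},
\begin{equation}\label{eq:alberti}
F(\rho,\sigma)=\inf_{E\succ0}\sqrt{\tr[\rho E^{-1}]\tr[\sigma E]}=\inf_{E\succ0}\tfrac12\big(\tr[\rho E^{-1}]+\tr[\sigma E]\big).
\end{equation}

\textbf{Private tests.} A test on $n$ copies is an operator $0\preceq T\preceq I$ on $(\CC^d)^{\otimes n}$. On the input state $\omega$ it answers ``$\rho$'' with probability $\tr[T\omega]$. It has errors $(\alpha,\beta)$ if
\[
\tr[\rho^{\otimes n}(I-T)]\le\alpha,\qquad \tr[\sigma^{\otimes n}T]\le\beta .
\]
Exchanging the two states if necessary, we assume that $\beta\le\alpha$. Two states of the $n$ registers, possibly entangled, are \emph{adjacent} if they become equal when some single register is traced out.

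\begin{definition}[Centrally private test]
A test $T$ is $(\varepsilon,\delta)$-DP if $\tr[P\omega]\le e^\varepsilon\tr[P\omega']+\delta$ for both $P\in\{T,I-T\}$ and all adjacent $\omega,\omega'$. It is $\varepsilon$-DP if this holds with $\delta=0$. The least $n$ for which such a test has errors $(\alpha,\beta)$ is denoted by $n_{\varepsilon,\delta}(\alpha,\beta)$, or by $n_\varepsilon(\alpha,\beta)$ when $\delta=0$.
\end{definition}

One may instead call two states adjacent when a channel on one register maps one to the other \citep{aaronson2019}. Our results hold for that definition too: such pairs are adjacent in our sense, and our lower bound only uses pairs in which one unentangled register is replaced.

\textbf{The sandwiched R\'enyi divergence.} We index the orders $s\in[1/2,1)$ by $\theta=(1-s)/s\in(0,1]$, so that $s=1/(1+\theta)$. The sandwiched divergence of order $s$ is
\[
\widetilde D_\theta(\rho\|\sigma)=\frac1{s-1}\log\tr\big[(\sigma^{\theta/2}\rho\,\sigma^{\theta/2})^{s}\big].
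\]
It equals $-2\log F(\rho,\sigma)$ at $\theta=1$, and tends to the relative entropy $D(\rho\|\sigma)=\tr[\rho(\log\rho-\log\sigma)]$ as $\theta\to0$ \citep{muller2013}.

\textbf{The clipped quantum R\'enyi divergence.} The role of a clipped likelihood ratio is played by the convex cone
\[
\cK_\varepsilon=\{E\succeq0:\ \lambda_{\max}(E)\le e^\varepsilon\lambda_{\min}(E)\}.
\]
An \emph{exponential sum} is a function $V(z)=\sum_j e^{w_jz}V_j$ of $z\in\CC$, with finitely many frequencies $w_j\in\R$ and coefficients $V_j\in\CC^{k\times d}$, where $k$ is arbitrary. We write $Y(z)=V(z)^*V(z)$, which is a $d\times d$ matrix.

\begin{definition}[Clipped quantum R\'enyi divergence]\label{def:clipped}
Let $\theta\in(0,1]$. An exponential sum is \emph{admissible} if $Y(\theta)$ is invertible and there is a continuous map $t\mapsto E_t\in\cK_\varepsilon$ such that
\begin{equation}\label{eq:admissible}
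Y(it)\preceq I,\qquad Y(1+it)\preceq E_t,\qquad \tr[\sigma E_t]\le1\qquad\text{for all }t\in\R.
\end{equation}
We define
\[
G_{\theta,\varepsilon}(\rho\|\sigma)=\inf_{V\text{ admissible}}\tr[\rho\,Y(\theta)^{-1}],\qquad
D_{\theta,\varepsilon}(\rho\|\sigma)=-\frac1\theta\log G_{\theta,\varepsilon}(\rho\|\sigma).
\]
\end{definition}

The definition involves one copy of each state and no limit over tensor powers.

\section{Properties of the clipped quantum R\'enyi divergence}\label{sec:properties}

We first check that $D_{\theta,\varepsilon}$ behaves like a divergence, and identify it in several cases. The proofs are in Appendix~\ref{app:properties}.

\begin{proposition}[Basic properties]\label{prop:basic}
Let $\theta\in(0,1]$ and $s=1/(1+\theta)$.
\begin{enumerate}[leftmargin=25pt,topsep=2pt,itemsep=0pt]
\item Single-copy measurements: we have
\begin{equation}\label{eq:measured}
D_{\theta,\varepsilon}(\rho\|\sigma)\ge\max_{E\in\cK_\varepsilon\setminus\{0\}}\Big\{-\frac1\theta\log\tr[\rho E^{-\theta}]-\log\tr[\sigma E]\Big\},
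\end{equation}
with equality if $\theta=1$ or if $\rho$ and $\sigma$ commute.
\item Comparison: $D_{\theta,\varepsilon}(\rho\|\sigma)\le\widetilde D_\theta(\rho\|\sigma)$. Equality holds if $\rho,\sigma\succ0$ and $\sigma^{-1/2}(\sigma^{\theta/2}\rho\,\sigma^{\theta/2})^{s}\sigma^{-1/2}\in\cK_\varepsilon$.
\item Range: $0\le D_{\theta,\varepsilon}(\rho\|\sigma)\le\varepsilon$, and the value is $0$ exactly when $\rho=\sigma$.
\item Data processing: $D_{\theta,\varepsilon}(\Phi(\rho)\|\Phi(\sigma))\le D_{\theta,\varepsilon}(\rho\|\sigma)$ for every quantum channel $\Phi$.
\end{enumerate}
\end{proposition}

Without the constraint on $E$, the right-hand side of \eqref{eq:measured} is the variational formula of \citet{berta2017} for the measured R\'enyi divergence. By Property 2, the clipped divergence of two invertible states equals the sandwiched one once $\varepsilon$ is large enough. For $\theta=1$ and $\varepsilon\le1$ there is also a geometric description.

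\begin{proposition}[Order $1/2$]\label{prop:geometric}
Let
\[
C_\varepsilon(\rho,\sigma)=\min_\omega\big\{B^2(\rho,\omega)+\varepsilon\,\Delta(\omega,\sigma)\big\},
\]
where $\omega$ ranges over density matrices. If $\varepsilon\le1$, then $\frac12C_\varepsilon(\rho,\sigma)\le D_{1,\varepsilon}(\rho\|\sigma)\le2C_\varepsilon(\rho,\sigma)$.
\end{proposition}

The minimizer splits the difficulty in two. Statistical noise makes it hard to tell $\rho$ from $\omega$, and privacy makes it hard to tell $\omega$ from $\sigma$.

\section{Testing under central differential privacy with the clipped divergence}\label{sec:central}

The following is our main result. The ratio of the two error exponents selects the order of the divergence.

\begin{theorem}[Sample complexity in the central model]\label{thm:central}
Let $\rho\ne\sigma$, $\varepsilon>0$ and $0<\beta\le\alpha<1/4$. Put $\theta=\log(1/\alpha)/\log(1/\beta)$. Then
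\begin{equation}\label{eq:main}
\Big(1-\frac{\log4}{\log(1/\alpha)}\Big)\frac{\log(1/\beta)}{D_{\theta,\varepsilon}(\rho\|\sigma)}
\ \le\ n_\varepsilon(\alpha,\beta)\ \le\ \frac{2\log(1/\beta)}{D_{\theta,\varepsilon}(\rho\|\sigma)}+1 .
\end{equation}
\end{theorem}

Apart from the one extra copy, the two sides differ by a factor of at most $6$ when $\alpha\le1/8$, and the factor tends to $2$ as $\alpha\to0$. There is no dependence on the dimension. The proofs for this section are in Appendix~\ref{app:central}.

\textbf{The test.} For $\theta\in(0,1)$, let $\mu_\theta$ be the probability measure
\[
\mu_\theta(dt)=\frac{\sin(\pi\theta)}{2\theta\,(\cosh(\pi t)+\cos(\pi\theta))}\,dt,
\]
and let $\mu_1$ be the point mass at $0$. Given a nearly optimal admissible $V$, we use
\begin{equation}\label{eq:test}
M=\int E_t^{\otimes n}\,\mu_\theta(dt),\qquad T=\beta M\,(I+\beta M)^{-1}.
\end{equation}
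Averages against $\mu_\theta$ were used for trace inequalities by \citet{sutter2017}. They suit our purpose because both averaging and inversion preserve the operator inequalities that imply privacy.

\textbf{The lower bound.} Call an operator $M\succ0$ on $n$ registers \emph{$\varepsilon$-stable} if $\tr[M\omega]\le e^\varepsilon\tr[M\omega']$ for all adjacent $\omega,\omega'$. If $T$ is an $\varepsilon$-DP test, then $T+\beta I$ is $\varepsilon$-stable. The lower bound follows by applying the next inequality to this operator.

\begin{proposition}[Tensorization]\label{prop:tensor}
For every $\varepsilon$-stable $M$ on $n$ registers and every $\theta\in(0,1]$,
\[
\tr[\rho^{\otimes n}M^{-\theta}]\,\big(\tr[\sigma^{\otimes n}M]\big)^\theta\ \ge\ G_{\theta,\varepsilon}(\rho\|\sigma)^n .
\]
\end{proposition}

The proof removes one register at a time. At each step it builds an admissible exponential sum from the complex powers of $M$ and of its contraction with $\sigma$.

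\textbf{Equal errors.} If $\alpha=\beta$ then $\theta=1$, and we can take $M=E^{\otimes n}$ for a maximizer $E$ of \eqref{eq:measured} with $\tr[\sigma E]=1$. The test measures each copy in an eigenbasis of $E$, sums the logarithms of the observed eigenvalues and applies a logistic function. This is a noncommutative version of the soft clipped test of \citet{canonne2019}. By Proposition~\ref{prop:geometric}, for $\varepsilon\le1$ and $\beta\le1/8$,
\begin{equation}\label{eq:equal}
n_\varepsilon(\beta,\beta)=\Theta\bigg(\frac{\log(1/\beta)}{\min_\omega\{B^2(\rho,\omega)+\varepsilon\,\Delta(\omega,\sigma)\}}\bigg)
\end{equation}
with universal constants.

\textbf{Unequal errors.} It is well known that joint measurements can improve nonprivate tests when $\beta$ is much smaller than $\alpha$. The advantage survives at every privacy level. Hence no formula based on single-copy measurements can replace Definition~\ref{def:clipped}.

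\begin{proposition}[Joint measurements are needed]\label{prop:joint}
For every $\varepsilon>0$ and $R>0$ there are qubit states $\rho,\sigma$ and $\beta\le1/8$ with the following property. Every test with errors $(1/8,\beta)$ that measures the copies one after another, even adaptively and without privacy, uses at least $R\cdot n_\varepsilon(1/8,\beta)$ copies.
\end{proposition}

\textbf{Approximate privacy.} The term $\beta I$ in $T+\beta I$ can absorb $\delta$. \citet{domingo2022} absorb $\delta$ into a multiple of the identity in a similar way for covariance operators, and the second claim below has a classical counterpart in \citet{acharya2018}.

\begin{corollary}\label{cor:approx}
If $\delta\le(e^\varepsilon-1)\beta$, then \eqref{eq:main} also holds for $n_{\varepsilon,\delta}(\alpha,\beta)$. For every $\delta\ge0$ and $\beta<1/4$, we have $n_{\varepsilon,\delta}(\beta,\beta)=\Theta\big(1+1/D_{1,\varepsilon+\delta}(\rho\|\sigma)\big)$, with constants that depend only on $\beta$.
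\end{corollary}

\section{Computing the sample complexity by semidefinite programming}\label{sec:computing}

A direct search for a private test on $n$ copies involves matrices of size $d^n$. For equal errors, \eqref{eq:measured} reduces this to minimizing $\tr[\rho E^{-1}]$ over $E\in\cK_\varepsilon$ with $\tr[\sigma E]=1$, a convex problem in one $d\times d$ matrix. For unequal errors, Definition~\ref{def:clipped} allows arbitrarily many frequencies. The next proposition, proven in Appendix~\ref{app:computing}, rests on the fact that $O(n)$ equally spaced frequencies are enough.

\begin{proposition}\label{prop:sdp}
Let $\rho\ne\sigma$ and $0<\beta\le\alpha\le1/16$. For each $n\ge1$ there is an explicit semidefinite program, of size polynomial in $n$ and $d$, whose optimal value $g_n$ satisfies
\[
g_n>\alpha^{1/(4n)}\ \Longrightarrow\ n_\varepsilon(\alpha,\beta)>n,\qquad\quad
g_n\le\alpha^{1/(4n)}\ \Longrightarrow\ n_\varepsilon(\alpha,\beta)\le8n+1 .
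\]
\end{proposition}

\section{Testing under local differential privacy}\label{sec:local}

\textbf{The model.} Each of $n$ users holds one register and exchanges finitely many finite-dimensional quantum messages with an analyst. The analyst has quantum memory and may interleave the conversations. Users share no resources other than those that the analyst gives them.

We use the formalism of quantum strategies \citep{gutoski2007,chiribella2009}. User $i$ is described by a completely positive map $\Lambda_i$, which sends the state of her register to the Choi operator of her side of the conversation. The analyst is described by two operators $W_0,W_1\succeq0$. On inputs $\omega_1,\dots,\omega_n$ the answer is $y$ with probability $\tr[W_y\bigotimes_i\Lambda_i(\omega_i)]$, and these two numbers sum to one. The protocol is \emph{$\varepsilon$-locally private} if
\begin{equation}\label{eq:ldp}
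\Lambda_i(\omega)\preceq e^\varepsilon\Lambda_i(\omega')\qquad\text{for all $i$ and all states }\omega,\omega'.
\end{equation}
This says that each user is protected against every analyst. If each user sends a single message, $\Lambda_i$ is a channel and \eqref{eq:ldp} is the condition studied by \citet{cheng2024} and \citet{nuradha2025}. Let $n^{\mathrm{loc}}_\varepsilon(\beta)$ be the least number of users for which such a protocol has errors $(\beta,\beta)$.

\textbf{The sample complexity.} The answer has the form \eqref{eq:equal}, with a quadratic penalty in place of the linear one. Define
\[
\kappa^2=4e^\varepsilon\tanh^2(\varepsilon/2),\qquad
L_\varepsilon(\rho,\sigma)=\min_\omega\big\{B^2(\rho,\omega)+\kappa^2\Delta(\omega,\sigma)^2\big\}.
\]

\begin{theorem}[Sample complexity in the local model]\label{thm:local}
There is a universal constant $C$ such that for all $\rho\ne\sigma$, $\varepsilon>0$ and $\beta\le1/32$,
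\[
n^{\mathrm{loc}}_\varepsilon(\beta)\le\frac{C\log(1/\beta)}{L_\varepsilon(\rho,\sigma)} .
\]
This bound is attained by a noninteractive protocol in which each user sends one of $2\lceil\varepsilon\rceil$ classical symbols. If $L_\varepsilon(\rho,\sigma)\le1$, then also
\[
n^{\mathrm{loc}}_\varepsilon(\beta)\ge\frac{\log(1/\beta)}{20\,L_\varepsilon(\rho,\sigma)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:local}. The condition $L_\varepsilon\le1$ holds whenever $F(\rho,\sigma)\ge1/2$. If it fails, then $1<L_\varepsilon\le2$, and at least one user is needed. Hence, for each fixed $\beta\le1/32$, the sample complexity is $\Theta(1/L_\varepsilon)$ for all pairs of states and all $\varepsilon$. The choices $\omega=\rho$ and $\omega=\sigma$ give the familiar lower bounds in terms of the trace distance and of the fidelity. The theorem shows that optimizing the intermediate state is all that is needed to make them tight.

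\section{Conclusion}

We determined the sample complexity of private testing between two quantum states, instance by instance. In the central model it is given by a clipped version of the sandwiched R\'enyi divergence, whose order is set by the two error probabilities. In the local model, for equal errors, it is given by a trade-off between the Bures and trace distances. Our results leave open the local model with unequal errors or $\delta>0$, and the central model with vanishing errors and $\delta>(e^\varepsilon-1)\beta$. It would also be useful to implement the joint measurement \eqref{eq:test} with a small circuit.

\appendix

\section{Proofs of Section~\ref{sec:properties}}\label{app:properties}

We start with a known interpolation theorem and three lemmas that are also used in later sections.

\begin{lemma}[Stein--Hirschman; see \citealp{sutter2017}, Thm.~3.1]\label{lem:hirschman}
Let $H$ be a matrix-valued function that is bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and holomorphic in its interior. Let $p_0,p_1\in[1,\infty]$, $\theta\in(0,1)$ and $1/p=(1-\theta)/p_0+\theta/p_1$. Then
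\[
\log\|H(\theta)\|_p\le(1-\theta)\int\log\|H(it)\|_{p_0}\,\mu_{1-\theta}(dt)+\theta\int\log\|H(1+it)\|_{p_1}\,\mu_\theta(dt).
\]
\end{lemma}

Rectangular matrices are covered by padding with zeros. Exponential sums satisfy the hypotheses because their frequencies are real.

\begin{lemma}\label{lem:mixture}
Let $V$ be admissible and $M=\int E_t^{\otimes n}\mu_\theta(dt)$. Then $\xi^*Y(\theta)^{\otimes n}\xi\le(\xi^*M\xi)^\theta$ for every unit vector $\xi$. In particular $M\succ0$.
\end{lemma}

\begin{proof}
The integral exists because $\lambda_{\max}(E_t)\le e^\varepsilon\tr[\sigma E_t]\le e^\varepsilon$. For $\theta=1$ the claim follows from $Y(1)\preceq E_0$. For $\theta<1$, let $H(z)=V(z)^{\otimes n}\xi$. By \eqref{eq:admissible}, $\|H(it)\|_2\le1$ and $\|H(1+it)\|_2^2\le\xi^*E_t^{\otimes n}\xi$. Lemma~\ref{lem:hirschman} with $p_0=p_1=2$ and Jensen's inequality give
\[
\log\big(\xi^*Y(\theta)^{\otimes n}\xi\big)\le\theta\int\log\big(\xi^*E_t^{\otimes n}\xi\big)\,\mu_\theta(dt)\le\theta\log(\xi^*M\xi).\qedhere
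\]
\end{proof}

\begin{lemma}\label{lem:inverse}
If $V,W\in\CC^{k\times d}$ satisfy $W^*V=I$, then $V^*V$ is invertible and $(V^*V)^{-1}\preceq W^*W$.
\end{lemma}

\begin{proof}
The matrix $V$ is injective, and $\Pi=V(V^*V)^{-1}V^*$ is an orthogonal projection. Hence $W^*W\succeq W^*\Pi W=(V^*V)^{-1}$.
\end{proof}

\begin{lemma}\label{lem:minimax}
Let $\varphi(t)=\varepsilon t$ or $\varphi(t)=\kappa^2t^2$, and let $\varphi^*(r)=\sup_{t\ge0}\{rt-\varphi(t)\}$ for $r\ge0$. Then
\[
\min_\omega\big\{B^2(\rho,\omega)+\varphi(\Delta(\omega,\sigma))\big\}\le\sup_{E\succ0}\big\{2-\tr[\rho E^{-1}]-\tr[\sigma E]-\varphi^*(\osc E)\big\}.
\]
\end{lemma}

\begin{proof}
In the first case $\varphi^*$ is $0$ on $[0,\varepsilon]$ and $+\infty$ beyond. In the second, $\varphi^*(r)=r^2/(4\kappa^2)$. In both cases $\varphi^*$ is convex and nondecreasing, and $\varphi(t)=\sup_{r\ge0}\{rt-\varphi^*(r)\}$. Recall that $\Delta(\omega,\sigma)=\max_{0\preceq P\preceq I}\tr[P(\omega-\sigma)]$. Together with \eqref{eq:alberti}, this shows that the left-hand side equals
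\[
\min_\omega\ \sup_{A\succ0,\,H\succeq0}\big\{2-\tr[\rho A^{-1}]-\tr[\sigma H]+\tr[\omega(H-A)]-\varphi^*(\|H\|_\infty)\big\}.
\]
The expression is affine in $\omega$, which ranges over a compact convex set. It is concave and continuous in $(A,H)$ on the convex set where it is finite. By Sion's minimax theorem we may minimize over $\omega$ first, which replaces $\tr[\omega(H-A)]$ by $c=\lambda_{\min}(H-A)$.

Put $E=H-cI$. Then $E\succeq A\succ0$, so $\tr[\rho E^{-1}]\le\tr[\rho A^{-1}]$. Also $\tr[\sigma E]=\tr[\sigma H]-c$ and $\osc E\le\|H\|_\infty$. The claim follows.
\end{proof}

\noindent\textit{\textbf{Proof of Proposition~\ref{prop:basic}.}}
To prove 1, note that the objective in \eqref{eq:measured} is invariant under scaling of $E$. We may therefore restrict to the compact set where $\tr[\sigma E]=1$. The function $V(z)=E^{z/2}$ is admissible with $E_t=E$, and $Y(\theta)=E^\theta$. This gives the inequality.

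For the equality cases, let $V$ be any admissible function. If $\theta=1$, then $\tr[\rho Y(1)^{-1}]\ge\tr[\rho E_0^{-1}]$ and $\tr[\sigma E_0]\le1$, so $E_0$ does at least as well as $V$. If $\rho$ and $\sigma$ are diagonal, let $E$ be the diagonal part of $\int E_t\,\mu_\theta(dt)$. Then $E\in\cK_\varepsilon$ and $\tr[\sigma E]\le1$. Lemma~\ref{lem:mixture} with $n=1$ gives $Y(\theta)_{xx}\le E_{xx}^\theta$ for every $x$. Since $(Y(\theta)^{-1})_{xx}\ge1/Y(\theta)_{xx}$, we get $\tr[\rho Y(\theta)^{-1}]\ge\tr[\rho E^{-\theta}]$.

To prove 2, let $V$ be admissible and $H(z)=V(z)\sigma^{z/2}$, with powers taken on the support of $\sigma$. By \eqref{eq:admissible}, $\|H(it)\|_\infty\le1$ and $\|H(1+it)\|_2\le1$. Hence $\|H(\theta)\|_{2/\theta}\le1$, by Lemma~\ref{lem:hirschman} if $\theta<1$ and directly if $\theta=1$. Write $Y=Y(\theta)$. The matrices $H(\theta)$ and $Y^{1/2}\sigma^{\theta/2}$ have the same singular values. As $1/(2s)=1/2+\theta/2$, H\"older's inequality gives
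\[
e^{-\theta\widetilde D_\theta(\rho\|\sigma)}=\|\rho^{1/2}\sigma^{\theta/2}\|_{2s}^2\le\|\rho^{1/2}Y^{-1/2}\|_2^2\,\|Y^{1/2}\sigma^{\theta/2}\|_{2/\theta}^2\le\tr[\rho Y^{-1}].
\]
For the equality case, let $A=\sigma^{\theta/2}\rho\,\sigma^{\theta/2}$, $Q=\tr[A^s]$, $\tau=A^s/Q$ and $V(z)=\tau^{z/2}\sigma^{-z/2}$. Then $Y(it)=I$ and
\[
Y(1+it)=\sigma^{it/2}\,(\sigma^{-1/2}\tau\sigma^{-1/2})\,\sigma^{-it/2}.
\]
This matrix lies in $\cK_\varepsilon$ and has trace $1$ against $\sigma$, so $V$ is admissible. Since $1-s\theta=s$, we have $\tr[\rho Y(\theta)^{-1}]=\tr[A\tau^{-\theta}]=Q^{1+\theta}=e^{-\theta\widetilde D_\theta(\rho\|\sigma)}$.

To prove 3, take $E=I$ in \eqref{eq:measured} for nonnegativity. Lemma~\ref{lem:mixture} with $n=1$ gives $Y(\theta)\preceq e^{\theta\varepsilon}I$, and so $D_{\theta,\varepsilon}\le\varepsilon$. If $\rho=\sigma$, the value is $0$ by Property 2. Otherwise take $E=e^{u(\rho-\sigma)}$ with $u>0$ small. The objective in \eqref{eq:measured} is then $u\|\rho-\sigma\|_2^2+O(u^2)>0$.

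To prove 4, write the adjoint of $\Phi$ as $\Phi^*(A)=U^*(A\otimes I)U$ with $U$ an isometry. Let $V$ be admissible for $\Phi(\sigma)$, and put $V'(z)=(V(z)\otimes I)U$, so that $Y'(z)=\Phi^*(Y(z))$. The map $\Phi^*$ is positive and unital, so it preserves $\cK_\varepsilon$. Thus $V'$ satisfies \eqref{eq:admissible} for $\sigma$ with $E_t'=\Phi^*(E_t)$. Lemma~\ref{lem:inverse}, applied to $(Y(\theta)^{\pm1/2}\otimes I)U$, gives $Y'(\theta)^{-1}\preceq\Phi^*(Y(\theta)^{-1})$. Hence $\tr[\rho Y'(\theta)^{-1}]\le\tr[\Phi(\rho)Y(\theta)^{-1}]$.
\qed

\medskip
\noindent\textit{\textbf{Proof of Proposition~\ref{prop:geometric}.}}
Let $\omega$ attain $C_\varepsilon$. Since $C_\varepsilon\le\varepsilon\Delta(\rho,\sigma)\le1$, we have $F(\rho,\omega)\ge1/2$, and therefore $-\log F(\rho,\omega)\le B^2(\rho,\omega)$. For nonzero $E\in\cK_\varepsilon$,
\[
\tr[\omega E]\le\tr[\sigma E]+\Delta(\omega,\sigma)\osc E\le\big(1+(e^\varepsilon-1)\Delta(\omega,\sigma)\big)\tr[\sigma E].
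\]
Also $F(\rho,\omega)^2\le\tr[\rho E^{-1}]\tr[\omega E]$ by \eqref{eq:alberti}. The equality case of \eqref{eq:measured} now gives
\[
D_{1,\varepsilon}(\rho\|\sigma)\le-2\log F(\rho,\omega)+(e^\varepsilon-1)\Delta(\omega,\sigma)\le2C_\varepsilon .
\]
For the other inequality, let $J(E)=2-\tr[\rho E^{-1}]-\tr[\sigma E]$. This function is concave and $J(I)=0$. If $E\succ0$ and $\osc E\le\varepsilon$, then $E'=(I+E)/2$ has condition number at most $1+\varepsilon$, so $E'\in\cK_\varepsilon$. By \eqref{eq:measured} and $-\log x\ge1-x$, we have $D_{1,\varepsilon}(\rho\|\sigma)\ge J(E')\ge J(E)/2$. Taking the supremum over $E$ and using Lemma~\ref{lem:minimax} finishes the proof.
\qed

\section{Proofs of Section~\ref{sec:central}}\label{app:central}

\noindent\textit{\textbf{Proof of Proposition~\ref{prop:tensor}.}}
Write $G=G_{\theta,\varepsilon}(\rho\|\sigma)$, let $\tr_1$ be the partial trace over the first register, and put
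\[
N=\tr_1[(\sigma\otimes I)M]\succ0 .
\]
For $n=1$ this is a positive number. For $n>1$ it is an $\varepsilon$-stable operator on $n-1$ registers, because $\sigma\otimes\omega$ and $\sigma\otimes\omega'$ are adjacent whenever $\omega$ and $\omega'$ are. We claim that
\begin{equation}\label{eq:onestep}
\tr_1[(\rho\otimes I)M^{-\theta}]\succeq G\,N^{-\theta}.
\end{equation}
Taking the trace against $\rho^{\otimes(n-1)}$ gives $\tr[\rho^{\otimes n}M^{-\theta}]\ge G\tr[\rho^{\otimes(n-1)}N^{-\theta}]$. Since $\tr[\sigma^{\otimes(n-1)}N]=\tr[\sigma^{\otimes n}M]$, the proposition then follows by induction.

For a vector $\xi$ of the last $n-1$ registers, let $I\otimes\xi$ denote the map $u\mapsto u\otimes\xi$ on $\CC^d$. Fix a unit vector $\psi$ of those registers and define
\begin{equation}\label{eq:VW}
V(z)=M^{z/2}\,(I\otimes N^{-z/2}\psi),\qquad W=M^{-\theta/2}\,(I\otimes N^{\theta/2}\psi).
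\end{equation}
The spectral decompositions of $M$ and $N$ show that $V$ is an exponential sum. We check that it is admissible.

On the left boundary, $M^{it/2}$ and $N^{-it/2}$ are unitary, so $Y(it)=I$. On the right boundary, put $\xi_t=N^{-(1+it)/2}\psi$. Then
\[
E_t:=Y(1+it)=(I\otimes\xi_t)^*M(I\otimes\xi_t),\qquad \tr[\sigma E_t]=\xi_t^*N\xi_t=1 .
\]
For unit vectors $u,v\in\CC^d$, the pure states along $u\otimes\xi_t$ and $v\otimes\xi_t$ are adjacent. Stability gives $u^*E_tu\le e^\varepsilon v^*E_tv$, so $E_t\in\cK_\varepsilon$. Finally, $W^*V(\theta)=(\psi^*\psi)I=I$, so $Y(\theta)$ is invertible by Lemma~\ref{lem:inverse}.

The definition of $G$ and Lemma~\ref{lem:inverse} now give
\[
G\le\tr[\rho\,Y(\theta)^{-1}]\le\tr[\rho\,W^*W]=\psi^*N^{\theta/2}\,\tr_1[(\rho\otimes I)M^{-\theta}]\,N^{\theta/2}\psi .
\]
This holds for every unit vector $\psi$, which is \eqref{eq:onestep}.
\qed

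\medskip
\noindent\textit{\textbf{Proof of Theorem~\ref{thm:central}.}}
Write $D=D_{\theta,\varepsilon}(\rho\|\sigma)$ and $G=e^{-\theta D}$. We have $0<D<\infty$ by Proposition~\ref{prop:basic}, and $\beta^\theta=\alpha$ by the choice of $\theta$.

\emph{Lower bound.} Let $T$ be an $\varepsilon$-DP test on $n$ copies with errors $(\alpha,\beta)$, and let $M=T+\beta I$. This operator is $\varepsilon$-stable, and $\tr[\sigma^{\otimes n}M]\le2\beta$. For $x\in[0,1]$, convexity gives
\[
(x+\beta)^{-\theta}\le x(1+\beta)^{-\theta}+(1-x)\beta^{-\theta}\le1+\frac{1-x}{\alpha}.
\]
Hence $M^{-\theta}\preceq I+(I-T)/\alpha$ and $\tr[\rho^{\otimes n}M^{-\theta}]\le2$. By Proposition~\ref{prop:tensor},
\begin{equation}\label{eq:4alpha}
G^n\le2\,(2\beta)^\theta\le4\alpha .
\end{equation}
Thus $n\ge\log(1/(4\alpha))/(\theta D)$, which is the lower bound in \eqref{eq:main}.

\emph{Upper bound: errors.} Let $n=\lfloor2\log(1/\beta)/D\rfloor+1$, so that $G^n<\alpha^2$. Choose an admissible $V$ with $(\tr[\rho Y(\theta)^{-1}])^n\le\alpha^2$, and define $M$ and $T$ by \eqref{eq:test}. Since $T\preceq\beta M$,
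\[
\tr[\sigma^{\otimes n}T]\le\beta\int(\tr[\sigma E_t])^n\,\mu_\theta(dt)\le\beta .
\]
For $x\ge0$ we have $(\beta x)^\theta\le1+\beta x$, that is, $x^\theta\le(1+\beta x)/\alpha$. Apply this to $x=\xi^*M\xi$ in Lemma~\ref{lem:mixture}. As the unit vector $\xi$ is arbitrary, we obtain $Y(\theta)^{\otimes n}\preceq(I+\beta M)/\alpha$. Inversion reverses the order, so
\[
I-T=(I+\beta M)^{-1}\preceq\frac1\alpha\,\big(Y(\theta)^{-1}\big)^{\otimes n}.
\]
Therefore $\tr[\rho^{\otimes n}(I-T)]\le\alpha^2/\alpha=\alpha$.

\emph{Upper bound: privacy.} Fix a register $i$. Let $M_i$ be obtained from $M$ by replacing the $i$th factor $E_t$ inside the integral with $\lambda_{\min}(E_t)I$. Then $M_i$ acts as the identity on register $i$, and $M_i\preceq M\preceq e^\varepsilon M_i$. Put $T_i=\beta M_i(I+\beta M_i)^{-1}$. From $T=(I+(\beta M)^{-1})^{-1}$ and $I-T=(I+\beta M)^{-1}$ we get
\[
T_i\preceq T\preceq e^\varepsilon T_i,\qquad e^{-\varepsilon}(I-T_i)\preceq I-T\preceq I-T_i .
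\]
If $\omega$ and $\omega'$ agree after tracing out register $i$, then $\tr[T_i\omega]=\tr[T_i\omega']$. Hence $\tr[T\omega]\le e^\varepsilon\tr[T_i\omega']\le e^\varepsilon\tr[T\omega']$, and the same argument applies to $I-T$.
\qed

\medskip
\noindent\textit{\textbf{Proof of Proposition~\ref{prop:joint}.}}
For $q\in(0,1/2)$ and $u>0$, let
\[
\sigma=\begin{pmatrix}1-q&0\\0&q\end{pmatrix},\qquad \rho=\begin{pmatrix}1-q&u\\u&q\end{pmatrix}.
\]
Given $q$, fix $u$ so small that $\rho\succ0$ and $\sigma^{-1/2}\rho\,\sigma^{-1/2}$ has condition number below $e^\varepsilon$. Take $\alpha=1/8$ and let $\beta\to0$, so that $\theta\to0$. By continuity, the equality condition in Property 2 of Proposition~\ref{prop:basic} holds for small $\theta$. Hence $D_{\theta,\varepsilon}(\rho\|\sigma)\to D(\rho\|\sigma)$.

The smaller eigenvalue $q'$ of $\rho$ satisfies $q'(1-q')=q(1-q)-u^2$, so $q-q'\ge u^2$. Let $h_2$ be the binary entropy. Since $\tr[\rho\log\sigma]=\tr[\sigma\log\sigma]$, concavity gives
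\[
D(\rho\|\sigma)=h_2(q)-h_2(q')\ge h_2'(q)(q-q')\ge u^2\ell,\qquad \ell=\log\frac{1-q}{q}.
\]
By Theorem~\ref{thm:central}, $n_\varepsilon(1/8,\beta)\le(2+o(1))\log(1/\beta)/(u^2\ell)$.

Now let $(P_y)$ be any measurement of one copy, and let $a_y,b_y$ be the diagonal entries of $P_y$. Then $(\tr[P_y(\rho-\sigma)])^2\le4u^2a_yb_y$ and $\tr[P_y\sigma]\ge a_y/2$. So the $\chi^2$ divergence between the two outcome laws is at most $8u^2\sum_yb_y=8u^2$, and so is their Kullback--Leibler divergence. By the chain rule, $n$ adaptive measurements give a divergence of at most $8nu^2$. Errors $(1/8,\beta)$ require a divergence of at least $\frac78\log(1/\beta)-\log2$. The ratio of the two sample sizes is therefore at least $7\ell/128-o(1)$. This exceeds $R$ if we choose $q$, and then $\beta$, small enough.
\qed

\medskip
\noindent\textit{\textbf{Proof of Corollary~\ref{cor:approx}.}}
Let $T$ be $(\varepsilon,\delta)$-DP, and put $\varepsilon'=\max\{\varepsilon,\log(1+\delta/\beta)\}$. For adjacent states,
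\[
\tr[T\omega]+\beta\le e^\varepsilon\tr[T\omega']+\delta+\beta\le e^{\varepsilon'}(\tr[T\omega']+\beta).
\]
So $T+\beta I$ is $\varepsilon'$-stable, and the lower bound in \eqref{eq:main} holds for $n_{\varepsilon,\delta}$ with $D_{\theta,\varepsilon'}$. If $\delta\le(e^\varepsilon-1)\beta$ then $\varepsilon'=\varepsilon$. Together with $n_{\varepsilon,\delta}\le n_\varepsilon$, this proves the first claim.

For $c\ge1$ and $\eta>0$, we have $D_{1,c\eta}\le cD_{1,\eta}$. Indeed, replace $E$ by $E^{1/c}$ in \eqref{eq:measured} and use Jensen's inequality. Since $\varepsilon'\le(\varepsilon+\delta)/\beta$, this gives $D_{1,\varepsilon'}\le D_{1,\varepsilon+\delta}/\beta$, and the lower bound in the second claim follows. For the upper bound, $p\le e^{\varepsilon+\delta}p'$ implies $e^\varepsilon p'\ge e^{-\delta}p\ge p-\delta$ for probabilities $p,p'$. So every $(\varepsilon+\delta)$-DP test is $(\varepsilon,\delta)$-DP, and Theorem~\ref{thm:central} applies.
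\qed

\section{Proofs of Section~\ref{sec:computing}}\label{app:computing}

\noindent\textit{\textbf{Proof of Proposition~\ref{prop:sdp}.}}
Let $\theta$ be as in Theorem~\ref{thm:central}, $h=\log(1/\beta)/(8n)$ and $m=9n+2$. Let $g_n$ be the infimum that defines $G_{\theta,\varepsilon}$, restricted to functions $V(z)=\sum_{|j|\le m}e^{jhz/2}V_j$ and to Hermitian trigonometric polynomials $E_t$ of degree at most $2m$ in the variable $ht/2$.

\emph{The program.} The block matrix $\Gamma=(V_j^*V_k)_{j,k}$ ranges over all positive semidefinite matrices of size $(2m+1)d$, and $Y(z)=\sum_{j,k}e^{h(j\bar z+kz)/2}\Gamma_{jk}$ is linear in $\Gamma$. The constraints \eqref{eq:admissible} and $E_t\in\cK_\varepsilon$ say that the four trigonometric polynomials
\[
I-Y(it),\qquad E_t-Y(1+it),\qquad 1-\tr[\sigma E_t],\qquad e^\varepsilon I\otimes E_t-E_t\otimes I
\]
are positive semidefinite for all $t$. By the matrix Fej\'er--Riesz theorem \citep{rosenblum1968}, a Hermitian trigonometric polynomial of degree at most $2m$ is positive semidefinite everywhere if and only if it equals $P^*P$ on the unit circle, for a matrix polynomial $P$ of degree at most $2m$. This is a system of linear equations in the Gram matrix of the coefficients of $P$. Finally, minimizing $\tr[\rho Y(\theta)^{-1}]$ amounts to minimizing $\tr[\rho Z]$ subject to $\left(\begin{smallmatrix}Z&I\\I&Y(\theta)\end{smallmatrix}\right)\succeq0$. We obtain a semidefinite program whose matrices have size $O(nd^2)$.

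\emph{The second implication.} We have $G_{\theta,\varepsilon}\le g_n$. So $g_n\le\alpha^{1/(4n)}$ implies $D_{\theta,\varepsilon}\ge\log(1/\beta)/(4n)$, and Theorem~\ref{thm:central} gives $n_\varepsilon(\alpha,\beta)\le8n+1$.

\emph{The first implication.} Suppose that $n_\varepsilon(\alpha,\beta)\le n$. Ignoring extra copies, we get an $\varepsilon$-DP test $T$ on exactly $n$ copies with errors $(\alpha,\beta)$. We repeat the induction of Proposition~\ref{prop:tensor}, starting from $T+\beta I$. At each step, $M$ and $N$ have their spectra in $[\beta,1+\beta]$. Round the eigenvalues of $M$ down, and those of $N$ up, to integer powers of $e^h$. Call the results $\hat M$ and $\hat N$, and use them in \eqref{eq:VW}.

The frequencies of $V$ are then $jh/2$ with integers $|j|\le\log(1+1/\beta)/h+2\le m$. Put $\xi_t=\hat N^{-(1+it)/2}\psi$ and $E_t=(I\otimes\xi_t)^*M(I\otimes\xi_t)$, a trigonometric polynomial of degree at most $m$. As before, $Y(it)=I$, $E_t\in\cK_\varepsilon$ and $W^*V(\theta)=I$. Moreover $Y(1+it)\preceq E_t$ because $\hat M\preceq M$, and $\tr[\sigma E_t]=\xi_t^*N\xi_t\le1$ because $N\preceq\hat N$. So $V$ is feasible for the program, and the same computation gives
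\[
\tr_1[(\rho\otimes I)\hat M^{-\theta}]\succeq g_n\hat N^{-\theta}.
\]
Since $\hat M^{-\theta}\preceq e^{\theta h}M^{-\theta}$ and $\hat N^{-\theta}\succeq e^{-\theta h}N^{-\theta}$, inequality \eqref{eq:onestep} holds with $g_ne^{-2\theta h}$ in place of $G$. Hence so does \eqref{eq:4alpha}. Using $4\alpha\le\alpha^{1/2}$ and $e^{2\theta hn}=\alpha^{-1/4}$, we conclude that $g_n^n\le\alpha^{1/4}$.
\qed

\section{Proofs of Section~\ref{sec:local}}\label{app:local}

The upper bound uses a scalar mechanism that combines dyadic rounding with randomized response.

\begin{lemma}\label{lem:scalar}
There is a classical $\varepsilon$-locally private mechanism with $2\lceil\varepsilon\rceil$ outputs that maps each $x\in[-1,1]$ to a real random variable $Z$ with $\mathbb{E}Z=x$ and $\mathbb{E}Z^2\le16x^2+144/\kappa^2$.
\end{lemma}

\begin{proof}
Let $k=\lceil\varepsilon\rceil$ and $\mathcal Z=\{\pm2^{-j}:0\le j<k\}$. Choose two consecutive points of $\mathcal Z$ that enclose $x$, and round $x$ to one of them without bias. The result $R$ satisfies $|R|\le\max\{2|x|,2^{1-k}\}$. With probability $p=(e^\varepsilon-1)/(e^\varepsilon-1+2k)$ keep $R$, and otherwise replace it by a uniform point of $\mathcal Z$. Let $Z$ be the outcome divided by $p$.

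The probabilities of an output under two inputs differ by a factor of at most $1+2kp/(1-p)=e^\varepsilon$. We have $\mathbb{E}Z=x$ and
\[
\mathbb{E}Z^2\le\frac{4x^2+4^{1-k}}{p}+\frac{1-p}{p^2}\cdot\frac4{3k}=\frac1p\Big(4x^2+4^{1-k}+\frac8{3(e^\varepsilon-1)}\Big).
\]
If $\varepsilon>1$, then $1/p\le4$ and the last two terms in the bracket sum to at most $9e^{-\varepsilon}\le36/\kappa^2$. If $\varepsilon\le1$, then $k=1$ and $p=\tanh(\varepsilon/2)$, so $Z^2=1/p^2\le4e/\kappa^2$.
\end{proof}

\noindent\textit{\textbf{Proof of Theorem~\ref{thm:local}.}}
Write $L=L_\varepsilon(\rho,\sigma)\in(0,2]$.

\emph{Upper bound.} By Lemma~\ref{lem:minimax} there is $E\succ0$ with
\[
2-\tr[\rho E^{-1}]-\tr[\sigma E]-\frac{(\osc E)^2}{4\kappa^2}\ge\frac L2 .
\]
Let $A=(E-I)(E+I)^{-1}$ and $r=\osc A$. For $x>0$, the number $a=(x-1)/(x+1)$ lies in $(-1,1)$ and is a $2$-Lipschitz function of $x$, so $r\le2\osc E$. Moreover,
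\[
1-\frac1x=\frac{2a}{1+a}\le2a-a^2,\qquad 1-x=-\frac{2a}{1-a}\le-2a-a^2 .
\]
Hence $2b-v\ge L/2$, where
\[
b=\tr[A(\rho-\sigma)],\qquad v=\tr[(\rho+\sigma)A^2]+\frac{r^2}{16\kappa^2}.
\]
In particular $b>0$, $r>0$ and $b^2/v\ge2b-v\ge L/2$.

Each user measures the observable $A$ and obtains an eigenvalue $a$. She applies Lemma~\ref{lem:scalar} to $(a-\tr[\sigma A])/r\in[-1,1]$ and sends $rZ$. This satisfies \eqref{eq:ldp}. The message has mean $b$ under $\rho$ and mean $0$ under $\sigma$. Under either state its second moment is at most
\[
32\tr[(\rho+\sigma)A^2]+\frac{144r^2}{\kappa^2}\le2304\,v .
\]
The analyst compares the average of a group of $\lceil16\cdot2304\,v/b^2\rceil=O(1/L)$ messages with $b/2$. By Chebyshev's inequality this errs with probability at most $1/4$. A majority vote over $O(\log(1/\beta))$ disjoint groups has errors $(\beta,\beta)$.

\emph{Lower bound.} Consider an $\varepsilon$-locally private protocol with $n$ users and errors $(\beta,\beta)$, in which $y=1$ means ``$\rho$''. Let $p_\tau$ be the probability of $y=1$ when every user holds $\tau$. Let $\omega$ attain $L$, and put $t=\Delta(\omega,\sigma)$. We first show that
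\begin{equation}\label{eq:change}
p_\omega^2\le p_\sigma\,(1+\kappa^2t^2)^n .
\end{equation}
Write $\omega-\sigma=t(\tau_+-\tau_-)$ with states $\tau_\pm$, and let $\bar\tau=(\tau_++\tau_-)/2$. Fix a user and drop her index. By \eqref{eq:ldp}, the operators $\Lambda(\tau)$ have the same support for all states $\tau$, and we take inverses on that support.

Let $H=\Lambda(\tau_+)-\Lambda(\tau_-)$. Condition \eqref{eq:ldp} gives $\pm H\preceq2\tanh(\varepsilon/2)\Lambda(\bar\tau)$ and $\Lambda(\sigma)^{-1}\preceq e^\varepsilon\Lambda(\bar\tau)^{-1}$. Hence $H\Lambda(\sigma)^{-1}H\preceq\kappa^2\Lambda(\bar\tau)$. Since $\Lambda(\omega)=\Lambda(\sigma)+tH$,
\[
0\preceq\Lambda(\omega)\Lambda(\sigma)^{-1}\Lambda(\omega)\preceq\Lambda(X),\qquad X=2\omega-\sigma+\kappa^2t^2\bar\tau .
\]
Put $P=\bigotimes_i\Lambda_i(\omega)$ and $Q=\bigotimes_i\Lambda_i(\sigma)$. Tensoring the last inequality over the users and using Cauchy--Schwarz,
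\[
p_\omega^2=(\tr[W_1P])^2\le\tr[W_1Q]\,\tr[W_1PQ^{-1}P]\le p_\sigma\tr\Big[(W_0+W_1)\bigotimes_i\Lambda_i(X)\Big].
\]
The last trace equals $1$ if the $n$ occurrences of $X$ are replaced by arbitrary states. By multilinearity it equals $(\tr X)^n=(1+\kappa^2t^2)^n$. This proves \eqref{eq:change}.

The whole protocol is a two-outcome measurement of the $n$ registers, with effects $(\bigotimes_i\Lambda_i)^*(W_y)$. Monotonicity of the fidelity and \eqref{eq:change} give
\[
F(\rho,\omega)^n\le\sqrt{p_\rho p_\omega}+\sqrt{(1-p_\rho)(1-p_\omega)}\le\sqrt{p_\omega}+\sqrt\beta\le2\big(\beta e^{n\kappa^2t^2}\big)^{1/4}.
\]
If $L\le1$, then $F(\rho,\omega)\ge1/2$, and so $-\log F(\rho,\omega)\le B^2(\rho,\omega)$. Taking logarithms,
\[
\log\frac1{16\beta}\le n\big(4B^2(\rho,\omega)+\kappa^2t^2\big)\le4nL .
\]
For $\beta\le1/32$ the left-hand side is at least $\frac15\log(1/\beta)$, which gives the claim.
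\qed

\end{document}
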